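# Private Posted Pricing for Budget Limited Crowdsourcing: Bounded Regret Against Fixed Prices When the Budget Scales with the Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform with budget $W$ posts prices to a known number $m$ of users, whose costs are i.i.d. from an unknown distribution. Han, Liu, Tang, Xiao and Luo gave a differentially private mechanism for this problem with a distribution-dependent regret bound of $O(\log W\log\log W)$. For $\epsilon\le1$, we give a mechanism with $\epsilon$-differentially private prices whose regret against the best single price in hindsight is

$$O\Big(\min\{1/\alpha,\sqrt W\}+\tfrac1\epsilon\ln\big(2+\min\{\tfrac{m}{\alpha W},\epsilon m\}\big)\Big)$$

for every distribution. Here $\alpha$ is the least logarithmic spacing of the candidate prices, and the hidden constant depends only on their range. For a fixed price set and $m=O(W)$, the regret is thus $O(1/\epsilon)$, however large the budget. If the stopping time must be protected too, under $(\epsilon,\delta)$-privacy with $0<\delta\le m^{-2}$, the second term becomes $\epsilon^{-1}\ln(1/\delta)$. Both bounds, capped at $W$, are optimal up to constants on geometric price sets, for each fixed ratio $m/W\ge8$, once $1/\alpha$ and $\epsilon W$ exceed a constant.

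## 1 Introduction

Mobile crowdsourcing platforms buy small tasks from many users, often through take-it-or-leave-it offers. Low offers lose users who will not return, and high offers exhaust the budget. A platform must therefore learn its price from the responses it receives. These responses reflect private costs, which later prices should not expose.

Han et al. [1] studied this problem under Differential Privacy (DP). Their main online result [1, Theorem 7] bounds the regret of their DPP-UCB mechanism by $O(\log W\log\log W)$. The hidden constant depends on the revenue gaps between prices divided by $m$, which can stay bounded away from zero only if $m=O(W)$. Later work found optimal rates for general private bandits [2], [3], and those rates still grow logarithmically.

Budgeted pricing has more structure than a general bandit. Expected spending increases with the price, and the affordable spending rate $W/m$ is known. We use this to remove the growth in $W$ and to determine how much revenue privacy costs.

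### 1.1 Our Contributions

We keep the online model of [1], with i.i.d. costs and known $m$.

1. We propose DPP-Walk, which is truthful, individually rational, budget feasible and $\epsilon$-DP. It attains the bound in the abstract without any gap assumption (Theorems 1 and 2).
2. For the regret as defined in [1], the bound $O(\log W\log\log W)$ becomes $O(1)$ when the distribution, the prices, $\epsilon$ and $m/W$ are fixed (Corollary 1). We exclude the case where the best price spends exactly $W$ in expectation. There, $\Omega(\sqrt W)$ can be unavoidable (Example 1).
3. As in [1], Theorem 1 does not protect the time at which the budget runs out. Theorem 3 protects it under $(\epsilon,\delta)$-DP, at an additive loss of $O(\epsilon^{-1}\ln(1/\delta))$ for $0<\delta\le m^{-2}$.
4. We prove matching lower bounds in both privacy models, for geometric price sets, fixed $m/W\ge8$, and large enough $1/\alpha$ and $\epsilon W$ (Theorem 4).

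Sec. 2 sets up the problem. Sec. 3 presents and analyzes the mechanism, and Sec. 4 proves the lower bounds. Related work is in Sec. 5 and concluding remarks are in Sec. 6.

## 2 Problem Formulation

Users $1,\dots,m$ arrive in order, with i.i.d. costs $c_t\in[\theta,1]$, where $\theta>0$. The candidate prices are $\mathcal S=\{s_1<\dots<s_k\}\subset[\theta,1]$. Put

$$D(p)=\mathbb P\{c_1\le p\},\qquad \rho=W/m,\qquad \alpha=\min\{1,\min_l\ln(s_{l+1}/s_l)\}.$$

A *policy* chooses $p_t\in\mathcal S\cup\{0\}$ from the history, with $0$ meaning no offer. It then observes $x_t=\mathbf 1\{c_t\le p_t\}$ and pays $p_tx_t$. As in [1], the platform cuts the policy off at the first price that exceeds the remaining budget. The revenue $|\mathcal N|$ is the number of users hired.

A policy is *self-stopping* if $\sum_tp_tx_t\le W$ surely, on every cost vector. Such a policy is run without a cutoff.

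**Definition 1.** *A policy is $(\epsilon,\delta)$-DP if its uncut price sequence $\mathbf p$ satisfies $\mathbb P\{\mathbf p\in\mathcal P\mid\mathbf c\}\le e^\epsilon\,\mathbb P\{\mathbf p\in\mathcal P\mid\mathbf c'\}+\delta$ for all sets $\mathcal P$ and all cost vectors $\mathbf c,\mathbf c'$ differing in one entry. If $\delta=0$, it is $\epsilon$-DP.*

We assume $0<\epsilon\le1$. Let $N_p(t)$ count the users after time $t$ who would accept $p$.

**Definition 2.** *The hindsight regret is $\mathrm{Reg}^h=\mathbb E[\mathrm{OPT}-|\mathcal N|]$, where $\mathrm{OPT}=\max_{p\in\mathcal S}\min\{N_p(0),\lfloor W/p\rfloor\}$.*

The regret in [1] is $\mathrm{Reg}=\varphi^*-\mathbb E|\mathcal N|$, where $\varphi^*=\max_{p\in\mathcal S}\min\{mD(p),W/p\}$. Let $s^*$ attain this maximum, and put $\chi=|s^*D(s^*)/\rho-1|$.

**Example 1.** Let $\mathcal S=\{s\}$, $D(s)=1/2$ and $W=ms/2$, so that $\chi=0$. No mechanism hires more than $\min\{N_s(0),m/2\}$ users, so $\mathrm{Reg}=\Omega(\sqrt W)$. Any polylogarithmic bound on $\mathrm{Reg}$, including that of [1], must exclude such ties. Our bound on $\mathrm{Reg}^h$ covers them.

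## 3 Mechanism Design for the Online Model

DPP-Walk has three phases. It first *locates* the price at which expected spending crosses $\rho$. It then *confirms* this price with growing confidence, at almost no loss of revenue. It *finishes* with two adjacent prices and at most two switches.

In this section, $c,C$ and the constants in $O(\cdot)$ depend at most on $\theta$.

### 3.1 Two Tools

A *monitor* draws $\zeta\sim\mathrm{Lap}(2/\epsilon)$ once. It receives queries $f_1,f_2,\dots$, and it fires and halts at the first $i$ with $f_i+\mathrm{Lap}(4/\epsilon)\ge\zeta$.

**Lemma 1** (AboveThreshold [4, Theorem 3.23]). *For adaptively chosen queries of sensitivity at most 1, the firing time of a monitor is $\epsilon$-DP.*

We also use a standard maximal inequality.

**Lemma 2.** *Let $y_t\in[0,1]$ be adapted, with conditional means $\bar y_t$. For $0<\lambda\le1$,*

$$\mathbb E\sup_{n\ge0}\Big(\Big|\sum_{t\le n}(y_t-\bar y_t)\Big|-\lambda\sum_{t\le n}\bar y_t\Big)\le2/\lambda.$$

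*Proof:* Since $e^x\le1+x+x^2$ on $[-1,1]$, both processes $\exp(\pm\lambda\sum(y_t-\bar y_t)-\lambda^2\sum\bar y_t)$ are supermartingales. By Ville's inequality, the supremum exceeds $u$ with probability at most $2e^{-\lambda u}$. □

### 3.2 The DPP-Walk Algorithm

If $W\ge m$, always posting $s_k$ has no regret. If $\epsilon W<2$, the same policy has regret $O(1/\epsilon)$. So assume $\rho<1$ and $\epsilon W\ge2$. Define

$$\beta=\min\big\{\tfrac12,\max\{\alpha,W^{-1/2},(\epsilon W)^{-1}\}\big\}.$$

Let $\gamma=2^{-J}$ be the power of two in $(\beta\rho/200,\beta\rho/100]$. Put $\nu=\lceil1/\epsilon\rceil$ and

$$R=1/\beta+J/\epsilon .$$

Our goal is $\mathrm{Reg}^h=O(R)$.

**Regularizing the prices.** Keep $s_k$ and scan $\mathcal S$ downwards, keeping a price if it is at most $e^{-\beta}$ times the last one kept. Prices are discarded only if $\beta>\alpha$, and then $\beta W\le1/\beta+1/\epsilon$. In that case OPT falls by at most $\beta W/\theta+1=O(R)$.

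Next insert *nominal* prices to obtain $z_0<z_1<\dots<z_K=s_k$ with $\ln(z_{l+1}/z_l)\in[\beta,2\beta]$. Here $z_1$ is the lowest kept price and $z_0=e^{-\beta}z_1$. To offer $z_l$, we post the largest kept price not above it (no offer for $z_0$), and record $z_l$ as the payment. This only overstates spending, so it suffices to analyze the nominal process. From now on, $p_t$, $D$ and $N_p$ refer to that process. Note that $K=O(1/\beta)$.

Let $\mu_l=z_lD(z_l)-\rho$, with $\mu_l=-\infty$ for $l<0$ and $\mu_l=+\infty$ for $l>K$. This sequence is nondecreasing. For $0\le l<l'\le K$ we have $\mu_{l'}+\rho\ge e^{\beta(l'-l)}(\mu_l+\rho)$, so

$$\mu_l\ge-\rho/2\ \Longrightarrow\ \mu_{l'}\ge\mu_l+50\gamma(l'-l).\tag{1}$$

Write $X_t=\sum_{u\le t}x_u$ and $B_t=W-\sum_{u\le t}p_ux_u$, both ignoring the cutoff.

**Testing a price.** A *probe* tests the sign of $\mu_l$ on blocks of doubling length. A plain union bound over the blocks would cost an iterated logarithm in the regret. To avoid it, we keep two global *hints* $H^+,H^-\in[0,J]$, initially $0$, which predict where a positive or negative signal will appear. The stopping threshold grows with the distance from the hint.

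**Algorithm 1: Probe$(l,\Gamma,h)$, where $\Gamma=2^{-I}$**

1. If $l\le0$, answer LOW. If $l>K$, answer HIGH. No users are needed in these cases.
2. For $i=0,\dots,I$: offer $z_l$ to the next $n_i=2^ih$ users. Let $S_i$ be the sum of $z_lx_t-\rho$ over them, plus $\mathrm{Lap}(1/\epsilon)$ noise, and let $j$ be its sign. Leave the loop if $i=I$ or $|S_i|\ge h+|i-H^j|/\epsilon$.
3. Move $H^j$ towards $i$ by $\min\{|i-H^j|,\epsilon|S_i|\}$.
4. Answer HIGH if $S_i\ge h$, LOW if $S_i\le-h$, and FIT otherwise.

**Algorithm 2: Walk$(l,w,h)$**

For $u=1,2,\dots$, call Probe$(l,w\gamma,uh)$ and act as follows.

1. On FIT, return $l$.
2. If the last two answers are opposite, return the index that answered HIGH.
3. Otherwise increase $l$ by $w$ after LOW, and decrease it by $w$ after HIGH.

A walk moves in one direction only, so it terminates. Below, $\kappa_0$ is a sufficiently large constant and $c_0$ a sufficiently small one.

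**Algorithm 3: DPP-Walk** (halting when the users run out)

1. *Locate.* Set $l=0$, and let $w_0$ be the largest power of two with $w_0\gamma\le\rho/8$. For $w=w_0,w_0/2,\dots,1$: add a uniform element of $\{0,\dots,w-1\}$ to $l$, then set $l\leftarrow\mathrm{Walk}(l,w,\lceil\kappa_0(\rho/(w\gamma)+1/\epsilon)\rceil)$.
2. *Confirm.* Let $h_*=\lceil\kappa_0(\rho/\gamma+J/\epsilon)\rceil$. Let $r^*$ be the largest $r\ge1$ with $2^rh_*\le c_0\gamma m$, or $1$ if there is none. For $r=1,\dots,r^*$, set $l\leftarrow\mathrm{Walk}(l,1,2^rh_*)$.
3. *Finish.* Now $1\le l\le K+1$. Put $a=z_{l-1}$. Put $\sigma=\rho-3\gamma$ if the last answer was FIT, and $\sigma=\rho-\gamma/4$ otherwise. If $l=K+1$, offer $a$ to all remaining users. Otherwise put $b=z_l$ and $q=\sigma/b$, and continue.
4. Offer $b$. Whenever $\nu$ divides $m-t$, send $\sigma(m-t)-B_t$ to a monitor. If it fires, call the time $t_1$, put $\tau=m-t_1$, and go to step 5.
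5. Offer $a$. At each time $t_1+u$ with $u=0,\nu,2\nu,\dots\le\tau/2$, send
$$(q+\gamma/4)u-\gamma\tau/16-(X_{t_1+u}-X_{t_1})$$
to a second monitor. If it fires, offer $b$ to all remaining users. Otherwise keep offering $a$.

**Theorem 1.** *DPP-Walk is dominant strategy truthful, individually rational and budget feasible. Run with parameter $\epsilon/6$, its policy is $\epsilon$-DP, and it also satisfies [1, Definition 4].*

*Proof:* Each user gets at most one offer, which does not depend on her response, and the cutoff enforces the budget.

Fix two response vectors that differ in one bit. The prices are determined by the random shifts, the sums $S_i$ and two firing times. Given the earlier outputs, the bit enters at most one $S_i$ and changes it by at most 1. Both monitors receive queries of sensitivity at most 1. By Lemma 1 and composition, the probability of any price prefix changes by a factor of at most $e^{3\epsilon/6}$.

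For a fixed price sequence, changing one cost changes at most one response, which gives Definition 1. Dividing the probabilities of consecutive prefixes gives the conditional bound $e^\epsilon$ required in [1]. □

Rescaling $\epsilon$ affects only constants, so we analyze the algorithm with parameter $\epsilon$.

### 3.3 Performance Analysis on the Learning Phases

For the analysis, let Locate and Confirm run to completion, using fictitious users after time $m$. Give each probe its own i.i.d. supply of users for all $I+1$ blocks, and discard the unused ones. This does not change the law of the real process.

The *charge* of a probe is $|\mu_l|+\Gamma$ times the number of users it consumes. We read the answers as claims:

| Answer | Claim |
|---|---|
| HIGH | $\mu_l\ge\Gamma/2$ |
| LOW | $\mu_l\le-\Gamma/2$ |
| FIT | $-2\Gamma\le\mu_l\le2\Gamma$ |

The *error* of an answer is the distance from $\mu_l$ to the claimed set. The answer is *correct* if its error is zero.

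For $1\le l\le K$, put $g=|\mu_l|$ and define the *level* $L=\min\{J,\log_2(1/g)\}$. With the hints as at the start of the probe, let

$$\xi_i=S_i-\mu_ln_i,\qquad d_i=\min\{|i-H^+|,|i-H^-|,|i-L|,I-i\},$$

$$\Xi=\max_{i\le I}\big(|\xi_i|-gn_i/16-d_i/(2\epsilon)\big)^+.$$

Probes at other indices are correct, and their charge, level and $\Xi$ are zero. The next lemma bounds the noise.

**Lemma 3.** *Suppose $\gamma\le\Gamma\le\rho/8$ and $h\ge\kappa(\rho/\Gamma+1/\epsilon)$, with $\kappa\ge\kappa_0$. Conditionally on the past:*

1. *$\mathbb P\{\Xi\ge yh\}\le Ce^{-c\kappa y}$ for $y\ge1/4$, and the answer is correct if $\Xi<h/4$.*
2. *If also $h\ge\kappa J/\epsilon$, the expected error is at most $C\Gamma e^{-c\kappa}$.*

*Proof:* The spending in block $i$ has variance at most $(\rho+g)n_i$. Bernstein's inequality, the Laplace tail and $\epsilon\le1$ give, for $u\ge(g-\rho)^+n_i/16$,

$$\mathbb P\{|\xi_i|\ge u\}\le Ce^{-c\epsilon u}+Ce^{-cu^2/(\rho n_i)}.\tag{2}$$

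Take $u=yh+gn_i/16+d_i/(2\epsilon)$. Then $\epsilon u\ge\kappa y+d_i/2$ and $u^2/(\rho n_i)\ge\kappa y^22^{I-i}$. Since $\sum_ie^{-cd_i}=O(1)$, summing over $i$ proves the tail bound.

Suppose $\Xi<h/4$ and the probe stops at $i$. If it answers HIGH, then $S_i\ge h+d_i/\epsilon$, also when $i=I$. Hence $(\mu_l+g/16)n_i>3h/4$, which gives $\mu_l\ge\Gamma/2$. LOW is symmetric. FIT occurs only at $i=I$, and gives $\frac{15}{16}gn_I<5h/4$, so $g\le2\Gamma$.

For part 2, fix an answer whose error would be $v>0$. Then $v\le2$ and $g\le v+\rho$. Giving this answer requires $|\xi_i|\ge h/2+vn_i$ for some $i$. By (2), its contribution to the expected error is at most

$$C(J+1)e^{-c\kappa J}+Cve^{-cvh/\rho}\sum_ie^{-c\kappa2^{I-i}}.$$

Both terms are at most $C\Gamma e^{-c\kappa}$, because $\kappa_0$ is large, $2^{-J}\le\Gamma$ and $\rho/h\le\Gamma$. □

Next we show that a probe with a large charge makes a proportional improvement to a hint.

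**Lemma 4.** *Consider a probe as in Lemma 3, and let $j$ be the sign of $\mu_l$ ($+$ if $\mu_l=0$). For any $G^\pm\in[0,J]$, put $\Phi=|H^+-G^+|+|H^--G^-|$. The charge is at most*

$$C(h+\Xi)+\frac{16}\epsilon(\Phi_{\rm before}-\Phi_{\rm after})+\frac{32}\epsilon|L-G^j|.$$

*Proof:* By the triangle inequality, it suffices to treat $G^j=L$. Let the probe stop at $i$, and put $x=gn_i$. The charge is at most $2x+2h$.

*Case 1: $x\le512(h+\Xi)$.* The stopping rule gives $d_i/\epsilon\le|S_i|$. Hence $|S_i|\le\frac{17}{16}x+\Xi+|S_i|/2$. A hint therefore moves by at most $3\epsilon(x+\Xi)$, and the claim follows.

*Case 2: $x>512(h+\Xi)$.* Then $i\ge1$, and $y:=i-L=\log_2(x/h)>9$ satisfies $y/\epsilon\le hy\le x/32$. Since $d_{i-1},d_i\le y$, both $|\xi_{i-1}|$ and $|\xi_i|$ are at most $x/8$. So $S_{i-1}$ and $S_i$ have sign $j$, with $|S_{i-1}|\ge3x/8$ and $|S_i|\ge7x/8$.

The probe did not stop at $i-1$, so $|i-H^j|/\epsilon\ge3x/8-2h\ge x/4$. Thus $H^j$ moves towards $i$ by at least $\epsilon x/4$. Its distance to $L$ falls by at least $\epsilon x/4-2y\ge\epsilon x/8$, which pays for $2x$. □

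Let $l^\circ$ be the largest index with $\mu_l<0$. An index $l>l^\circ$ is on side $+$, at *distance* $l-l^\circ$. An index $l\le l^\circ$ is on side $-$, at distance $l^\circ+1-l$.

For a walk with parameters $w$ and $h$, let $w\Delta$ be its initial distance and $M$ its number of probes. With $\Xi_u$ denoting $\Xi$ for the $u$-th probe, put

$$F=\sum_{u\le M}\lfloor4\Xi_u/(uh)\rfloor,\qquad\kappa=\frac{h}{\rho/(w\gamma)+1/\epsilon}.$$

**Lemma 5.** *For each walk in Algorithm 3, $\|F\|_6\le Ce^{-c\kappa}$ conditionally on the past. The walk gives at most $F$ incorrect answers, has $M\le\Delta+2+F$, and stays within distance $w(\Delta+1+F)$. Moreover, $\|\Delta\|_6=O(1)$ uniformly over all walks.*

*Proof:* By Lemma 3, the $u$-th term of $F$ has $L^6$ norm at most $Ce^{-c\kappa u}$, and it is at least 1 if that answer is incorrect. The walk makes at most $\lceil\Delta\rceil$ moves towards the crossing. Every move away from it needs an incorrect answer. This proves all claims but the last.

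If $F=0$, the returned index has distance at most $2w$. After opposite answers, this holds because the last two indices straddle the crossing. After FIT, it follows from (1) and $|\mu_l|\le2w\gamma<\rho/2$. The next walk therefore has

$$\Delta'\le5+2(\Delta+F)\mathbf 1\{F\ge1\}.$$

For large $\kappa_0$, the conditional probability of $F\ge1$ is at most $4^{-6}$. Hence $\|\Delta'\|_6\le C+\|\Delta\|_6/2$. The first walk has $\Delta\le1+(K+1)/w_0=O(1)$. □

Call an index $l$, or its price, *safe* if $\mu_{l-1}\le-\gamma/2$ and $\mu_{l+1}\ge\gamma/2$. Apart from an expected $O(R)$, all the charge is incurred at safe prices.

**Lemma 6.** *There are random variables $A,V\ge0$ with $\mathbb E[A+V]=O(R)$ such that:*

1. *The total charge is at most $A+\gamma m/16$, and the charge at unsafe prices is at most $A$.*
2. *$aD(a)\le\sigma-\gamma/4+V/m$. If $b$ is defined, then $bD(b)\ge\sigma+\gamma/4-V/m$.*

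*Proof:* In any walk, $\sum_{u\le M}(uh+\Xi_u)\le2hM^2(1+F)$. By Lemma 5 and Hölder's inequality, this has $L^2$ norm $O(h)$.

*Locate.* In the walk with step $w$, apply Lemma 4 with $G_w^\pm$ equal to the level at distance $w$ on side $\pm$. The terms $C(uh+\Xi_u)$ have total expectation $O(\sum_w(\rho/(w\gamma)+1/\epsilon))=O(R)$. On each side, levels are nonincreasing in distance. So $G_w^+$ and $G_w^-$ each vary by at most $J$ in total, and the potential terms telescope to $O(J/\epsilon)$.

It remains to bound the sum of $|L-G_w^j|$ over all probes. Fix a side $j$. For $y\in[0,J)$, the indices on this side with level above $y$ are those at distances $1,\dots,k_y$, for some $k_y\ge0$. A probe at distance $d$ has

$$|L-G_w^j|=\int_0^J\mathbf 1\{\text{exactly one of }d,w\text{ is at most }k_y\}\,dy.$$

Fix $y$, and count the probes whose indicator is 1.

- If $w>k_y$, they have $d\le k_y$. The walk probes each index at most once, and with probability at most $1/w$ because of the random shift. The expected count is at most $k_y/w$.
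- If $w\le k_y$, they have $d>k_y$. Their number is at most $Mw(\Delta+1+F)/k_y$, whose mean is $O(w/k_y)$.

Summing over the powers of two $w$ gives $O(1)$, and integrating over $y$ gives $O(J)$. So Locate has expected charge $O(R)$.

*Confirm.* Here $h\ge J/\epsilon$, so Lemma 4 bounds the $u$-th charge of a walk by $C(uh+\Xi_u)$. A walk with $F=0$ returns a safe index. This is immediate after opposite answers and follows from (1) after FIT.

Now let a walk with $F=0$ start at a safe $l$. If $l$ answers HIGH, then $l-1$ is safe and cannot correctly answer HIGH. LOW is symmetric. The walk thus makes at most two probes, both at safe indices, with total charge at most $Ch$.

Call round $r\ge2$ *clean* if $F=0$ in rounds $r-1$ and $r$. The clean rounds have total charge at most $2Cc_0\gamma m\le\gamma m/16$. Round $r$ is not clean with probability at most $Ce^{-c2^r}$. By Cauchy–Schwarz, the rounds that are not clean have expected charge $\sum_rO(2^rh_*e^{-c2^r})=O(R)$. Let $A$ be their charge plus that of Locate. This proves part 1.

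Let $V$ be $m$ times the sum of the errors in the last walk. Lemma 3 and $c_0\gamma m<2^{r^*+1}h_*$ give $\mathbb EV=O(\gamma me^{-c2^{r^*}})=O(R)$. After opposite answers, part 2 follows from the two claims. After FIT at $l$, we have $|\mu_l|\le2\gamma+V/m$, and (1) gives $\mu_{l-1}\le-48\gamma+V/m$. Part 2 follows again. □

### 3.4 Performance Analysis on the Revenue

Let $t_0$ be the time at which Confirm ends, or $m$ if that is earlier. Put $\tau_0=m-t_0$ and

$$v_p=X_{t_0}+\min\{N_p(t_0),B_{t_0}/p\}.$$

This is the value of switching to price $p$ at time $t_0$. We first show that learning nearly preserves the value of every price.

**Lemma 7.** *There is $Z_1\ge0$ with $\mathbb EZ_1=O(R)$ such that*

$$|B_{t_0}-\rho\tau_0|\le\gamma\tau_0/4+Z_1,\tag{3}$$

*and $v_p\ge\min\{N_p(0),W/p\}-Z_1$ for every nominal price $p$.*

*Proof:* Write $\lesssim$ for an inequality that holds up to an additive nonnegative random variable of mean $O(R)$, not depending on $p$. Write $\mu(p)=pD(p)-\rho$, and let $Q$ be the total charge.

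Lemma 2 with $y_t=p_tx_t$ and $\lambda=\gamma/\rho$ gives $|B_{t_0}-\rho\tau_0|\lesssim2Q\lesssim\gamma m/8$. Since $\gamma t_0\le Q$, we also have $\frac{15}{16}\gamma m\lesssim\gamma\tau_0$. This proves (3).

Let $p'$ be the highest price with $\mu(p')<\gamma/2$. Every lower price $p_t$ is unsafe. Offering it misses a user who would accept $p'$ with probability $D(p')-D(p_t)\le(|\mu(p_t)|+\gamma)/p'$. The expected number of such users up to $t_0$ is therefore $O(\mathbb EA)$, and

$$N_p(0)\lesssim X_{t_0}+N_p(t_0)\quad\text{whenever }\mu(p)<\gamma/2.\tag{4}$$

Let $p''$ be the lowest price with $\mu(p'')>-\gamma/2$, if there is one. Every higher price $p_t$ is unsafe. Its expected overpayment is $(p_t-p'')D(p_t)\le|\mu(p_t)|+\gamma$. Hence

$$W/p\lesssim X_{t_0}+B_{t_0}/p\quad\text{whenever }\mu(p)>-\gamma/2.\tag{5}$$

Together, (4) and (5) settle the case $|\mu(p)|<\gamma/2$.

For the other cases, apply Lemma 2 backwards from time $m$, with $\lambda=\gamma/(8\rho)$. Apply it to the acceptance indicators of the lowest price with $\mu\ge\gamma/2$ and of the highest price with $\mu\le-\gamma/2$. Since $pN_p(t_0)$ is nondecreasing in $p$, we obtain the following from (3).

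- If $\mu(p)\ge\gamma/2$, then $B_{t_0}\lesssim(\rho+\gamma/4)\tau_0\lesssim pN_p(t_0)$. So (5) gives $W/p\lesssim v_p$.
- If $\mu(p)\le-\gamma/2$, then $pN_p(t_0)\lesssim(\rho-\gamma/4)\tau_0\lesssim B_{t_0}$. So (4) gives $N_p(0)\lesssim v_p$. □

The last phase collects the best of these values.

**Lemma 8.** $\mathbb E[\max_pv_p-|\mathcal N|]\le CR$.

*Proof:* Let $\eta>0$ be a small constant, and put $d=D(a)$. We claim that there is $Z\ge\nu+V+Z_1$ of mean $O(R)$ with two properties, stated in terms of $\mathcal E(n)=Z+\eta\gamma n$.

First, the total noise in a monitor's comparison at time $t$ is at most $\mathcal E(m-t)$ in absolute value. Indeed, comparisons occur at $m-t=i\nu$, and for $\mathrm{Lap}(4/\epsilon)$ variables $\zeta_i$,

$$\mathbb P\{\sup_i(|\zeta_i|-\eta\gamma i\nu)>y\}\le Ce^{-\epsilon y/4}/(\eta\gamma).$$

So this supremum has mean $O(J/\epsilon)$.

Second, for $t\ge t_0$ and $n=m-t$,

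$$N_a(t)=dn\pm O(\mathcal E(n)),\qquad aN_a(t)\le(\sigma-\tfrac\gamma4)n+O(\mathcal E(n)),\qquad N_b(t)\ge(q+\tfrac\gamma4)n-O(\mathcal E(n)).\tag{6}$$

To get these, condition on the history up to $t_0$, apply Lemma 2 backwards with $\lambda=\eta\gamma/\rho$, and use Lemma 6. The constants in $O(\mathcal E(n))$ do not depend on $\eta$. We fix $\eta$ so small that each error $O(\mathcal E(n))$ below is at most $O(Z)+\gamma n/32$.

The cutoff is handled as follows. If the policy uses a single price $p$ after time $t$, and $B_t\ge-O(Z)$, then

$$|\mathcal N|\ge X_t+\min\{N_p(t),B_t/p\}-O(Z).\tag{7}$$

This holds because a cutoff before $t$ leaves less than 1 unspent, and so removes only $O(Z)$ of the first $X_t$ acceptances.

If $t_0=m$, then (3) and (7) finish the proof. If $l=K+1$, then (3) and (6) give $aN_a(t_0)\le B_{t_0}+O(Z)$. Since $a$ is the highest price, (7) again suffices.

Suppose the first monitor never fires. Then $B_m\ge-Z$, so $|\mathcal N|\ge X_{t_0}+N_b(t_0)-O(Z)$. This covers all $p\le b$. For $p>b$, the inequality $e^{-\beta}(\rho+\gamma/4)\le\sigma$, with (3) and (6), gives

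$$B_{t_0}/p\le q\tau_0+O(Z)\le N_b(t_0)+O(Z).$$

Now suppose it fires at $t_1$. Write $B=B_{t_1}$, $N=N_a(t_1)$ and $\mathcal E=\mathcal E(\tau)$. The firing comparison bounds $B$ from above. The previous comparison, or (3) if there was none, bounds it from below. With (6), this gives

$$B=\sigma\tau\pm O(\mathcal E),\qquad aN\le B+O(Z).\tag{8}$$

Only $b$ was offered between $t_0$ and $t_1$. Therefore $X_{t_1}+N\ge v_p$ for $p\le a$, and $X_{t_1}+B/b=X_{t_0}+B_{t_0}/b\ge v_p-O(Z)$ for $p\ge b$. It remains to prove

$$|\mathcal N|-X_{t_1}\ge\max\{N,B/b\}-O(Z).\tag{9}$$

*Case 1: the second monitor never fires.* Its last comparison has $u>\tau/2-\nu$, and by (6) it yields $d\tau\ge(q+\gamma/8)\tau-O(\mathcal E)$. Hence $N\ge B/b-O(Z)$. By (7) and (8), $|\mathcal N|-X_{t_1}\ge N-O(Z)$, which proves (9).

*Case 2: it fires at $t_1+u$.* Let $X=X_{t_1+u}-X_{t_1}$. This comparison, the previous one (or $X=0$ if $u=0$), and (6) give

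$$X=(q+\gamma/4)u-\gamma\tau/16\pm O(\mathcal E),\qquad X=du\pm O(\mathcal E).\tag{10}$$

By (8), $B-aX\ge-O(Z)$. So (7) gives

$$|\mathcal N|-X_{t_1}\ge\min\{X+N_b(t_1+u),\ B/b+(1-a/b)X\}-O(Z).$$

The first term is at least $N$. By (6), (8) and (10), it is also at least $(q+\frac3{16}\gamma)\tau-O(\mathcal E)\ge B/b-O(Z)$. The second term is at least $B/b$, so we need only compare it with $N$.

If $Z\ge\eta\gamma\tau$, then (8) gives $N\le B/b+O(\beta\rho\tau+Z)=B/b+O(Z)$, as required.

Otherwise $\mathcal E<2\eta\gamma\tau$, and for small $\eta$ all the errors $O(\mathcal E)$ are at most $\gamma\tau/32$. Then (10) gives $du\le(q+\gamma/4)u-\gamma\tau/32$, and in particular $u>0$.

- If $u\le\tau/16$, then $d\le q-\gamma/4$, so $N\le B/b$.
- If $u>\tau/16$, then (10) and $q\ge\rho-3\gamma\ge197\gamma$ give $X\ge q\tau/20$. Thus $(1-a/b)X\ge\beta q\tau/40\ge2\gamma\tau$. On the other hand, $d\le q+\gamma/4$ gives $N\le B/b+\gamma\tau$.

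This proves (9). □

We can now state the main result.

**Theorem 2.** *For all $m$ and $W$, all $\epsilon\in(0,1]$, every finite $\mathcal S\subset[\theta,1]$ and every cost distribution on $[\theta,1]$, DPP-Walk satisfies*

$$\mathrm{Reg}^h\le C_\theta\Big(\min\{1/\alpha,\sqrt W\}+\frac1\epsilon\ln\big(2+\min\{\tfrac m{\alpha W},\epsilon m\}\big)\Big).$$

*Proof:* Regularizing the prices loses $O(R)$, and so do Lemmas 7 and 8. Finally, $1/\beta\le2\min\{1/\alpha,\sqrt W,\epsilon W\}$ and $J\le\log_2(200/(\beta\rho))$. □

**Corollary 1.** *If $\chi>0$, then $\mathrm{Reg}\le\mathrm{Reg}^h+1+4/\min\{\chi,1\}$. In that case DPP-Walk has $\mathrm{Reg}\le O(1)$ as $W\to\infty$ with the distribution, $\mathcal S$, $\epsilon$ and $m/W$ fixed.*

*Proof:* Let $N=N_{s^*}(0)$ and $\lambda=\min\{\chi,1\}/2$. Lemma 2 gives $|N-\mathbb EN|\le\lambda\mathbb EN+Z$, with $Z\ge0$ and $\mathbb EZ\le2/\lambda$. If $\mathbb EN=(1+\chi)W/s^*$, then $N\ge W/s^*-Z$. If $\mathbb EN=(1-\chi)W/s^*$, then $W/s^*\ge N-Z$. In both cases $\mathbb E\,\mathrm{OPT}\ge\varphi^*-1-\mathbb EZ$. □

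### 3.5 Protecting the Stopping Time

The cutoff reads the exact remaining budget, so an observer can learn from the time at which offers end. A small reserve removes this leak.

**Theorem 3.** *For $m\ge2$ and $0<\delta\le m^{-2}$, there is a self-stopping $(\epsilon,\delta)$-DP policy with $\mathrm{Reg}^h\le C_\theta(\min\{1/\alpha,\sqrt W\}+\epsilon^{-1}\ln(1/\delta))$ for every cost distribution.*

*Proof:* Run an $\epsilon/2$-DP copy of DPP-Walk together with a monitor of parameter $\epsilon/2$. Put $T=C\epsilon^{-1}\ln(m/\delta)$. Before each offer, send the monitor the real spending so far minus $W-1-T$. Stop when it fires. Also stop if the next price is unaffordable.

On every cost vector, with probability at least $1-\delta/4$, all the comparisons have noise at most $T$. On this event the second stopping rule is never used. Without that rule the policy is $\epsilon$-DP. With it, the policy is therefore $(\epsilon,(1+e^\epsilon)\delta/4)$-DP, and hence $(\epsilon,\delta)$-DP.

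On the same event, the monitor fires with at most $2T+1$ unspent, which loses $O(T)$ users. The complementary event costs at most $m\delta\le1$. Theorem 2 and $\ln(2+\epsilon m)=O(\ln(1/\delta))$ complete the proof. □

## 4 Lower Bounds for the Online Model

Fix $\rho\in(0,1/8]$. Let $\theta=1/2$, $W=\rho m$ and $\mathcal S=\{e^{l\alpha}/2:l=0,1,\dots\}\cap[1/2,1)$. A user of cost 1 rejects every offer. Constants in this section may depend on $\rho$.

**Theorem 4.** *Suppose $\Lambda=\min\{1/\alpha,\epsilon W\}$ exceeds a sufficiently large constant. The worst-case hindsight regret over cost distributions is:*

1. *$\Omega(\min\{1/\alpha,\sqrt W\})$ for every policy;*
2. *$\Omega(\epsilon^{-1}\ln\Lambda)$ for every $\epsilon$-DP policy;*
3. *$\Omega(\min\{W,\epsilon^{-1}\ln(1/\delta)\})$ for every self-stopping $(\epsilon,\delta)$-DP policy with $0\le\delta\le m^{-2}$.*

Parts 1 and 2 match Theorem 2. Parts 1 and 3 match Theorem 3, capped at the trivial bound $O(W)$. With $\delta=0$, part 3 shows that pure DP cannot cover the stopping time at sublinear regret.

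*Proof of part 1:* Put $\Delta=\max\{\alpha,C_1/\sqrt W\}$ for a large constant $C_1$. Let $a=1/2$, and choose $b\in\mathcal S\cap[a+\Delta,a+2\Delta]$. Consider two distributions, each with its remaining mass at 1:

- $P_1$ has mass $(1+\Delta)\rho/a$ at $a$.
- $P_2$ has mass $(1-2\Delta)\rho/b$ at $a$ and $\Delta\rho/b$ at $b$.

At every price in $\mathcal S$, both acceptance probabilities are $2\rho\pm O(\Delta)$. Each round thus contributes $O(\Delta^2)$ to the KL divergence. For $n=\lfloor c/\Delta^2\rfloor\le W-1$, the two laws of the first $n$ rounds are within total variation $1/2$, and no cutoff occurs in these rounds. Let $N$ count all users of cost below 1. One of the following holds.

- Under $P_1$, with probability at least $1/4$, at least $n/2$ of these offers are at least $b$. The expected overpayment above $a$ is then $\Omega(n\Delta)$, so $\mathbb E|\mathcal N|\le W/a-\Omega(1/\Delta)$. Also $\mathrm{OPT}\ge W/a-1-(W/a-N)^+$.
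- Under $P_2$, with probability at least $1/4$, at least $n/2$ of these offers are below $b$. Then $\mathbb E|\mathcal N|\le\mathbb EN-\Omega(1/\Delta)$. Also $\mathrm{OPT}\ge N-1-(N-W/b)^+$.

By Hoeffding's inequality, each positive part has mean at most

$$\int_{\Delta W}^\infty e^{-2u^2/m}\,du\le\frac{e^{-2\rho C_1^2}}{4\rho\Delta}.$$

For large $C_1$ and $\Lambda$, the regret is $\Omega(1/\Delta)$. □

*Proof of part 2:* Let $u_1,\dots,u_m$ be independent and uniform on $[0,1]$. In instance $z\in\mathcal S$, user $t$ is *cheap*, with cost $z$, if $u_t\le\rho/z$. Otherwise her cost is 1. The number $N$ of cheap users has mean $W/z$. No revenue can exceed $\mathrm{OPT}=\min\{N,\lfloor W/z\rfloor\}$. Let $\bar R$ be the maximum of 1 and the regrets on these instances.

Put $n=\lfloor W/2\rfloor$, so that no cutoff occurs by time $n$. Let $T$ be the first time at which the running count of cheap users is more than $\sqrt W$ from its mean, capped at $n$. Kolmogorov's inequality gives $\mathbb P\{T<n\}\le1/8$. Let $U$ count the cheap users missed up to $T$, and let $Y=\sum_{t\le T}x_t(p_t-z)$.

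Given the history up to $T$, each of the events $N\le W/z$ and $N\ge W/z$ has probability $\Omega(1)$, by the Berry–Esseen theorem. The difference $\mathrm{OPT}-|\mathcal N|$ is at least $U$ on the first event, at least $Y-1$ on the second, and never negative. Hence $\mathbb E[U+Y]=O(\bar R)$.

We compare every instance with one artificial market, whose response is $\tilde x_t=\mathbf 1\{p_t>0,\ u_t\le\rho/p_t\}$. Condition on the history and on $p_t$, for $t\le T$.

- If $p_t\ge z$, the expected increment of $U+Y$ is $\rho(p_t-z)/z$, and $x_t\ne\tilde x_t$ with probability $\rho(p_t-z)/(zp_t)$.
- If $p_t<z$, the expected increment is $\rho/z$, and $x_t\ne\tilde x_t$ with probability at most $2\rho$.

In both cases, $|p_t-z|$ and the probability of a mismatch are at most a constant times the expected increment. Consider the set of pairs $(\mathbf u,\mathbf p)$ given by

$$\mathcal A_z=\Big\{\sum_{t\le n}\mathbf 1\{x_t\ne\tilde x_t\}\le C\bar R,\quad\sum_{t\le n}|p_t-z|\le C\bar R\Big\}.$$

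By Markov's inequality, it has probability at least $1/2$ in instance $z$.

For fixed $(\mathbf u,\mathbf p)$, the probability that the policy outputs $\mathbf p$ depends only on the responses. Both response vectors can be realized by costs in $\{1/2,1\}$, differing only at the mismatches. By group privacy, $\mathcal A_z$ has probability at least $e^{-C\epsilon\bar R}/2$ in the artificial market.

The sets $\mathcal A_z$ are disjoint for prices more than $2C\bar R/n$ apart, and there are $\Omega(\min\{1/\alpha,W/\bar R\})$ such prices. Thus

$$C\epsilon\bar R\ge\ln\min\{1/\alpha,W/\bar R\}-O(1).$$

Either $\epsilon\bar R>\ln\Lambda$, or the right side is at least $\ln\Lambda-\ln\ln\Lambda-O(1)$. So $\bar R=\Omega(\epsilon^{-1}\ln\Lambda)$. For large $\Lambda$ this exceeds 1, so $\bar R$ is an actual regret. □

*Proof of part 3:* Let each cost be $1/2$ or $1$ with equal probability, and let $\bar R$ be the regret. Again $|\mathcal N|\le\mathrm{OPT}$ always. Put $n=\lceil64(\bar R+1)/\rho\rceil$. If $n>m$, then $\bar R=\Omega(W)$. So assume $n\le m$, which gives $\bar R\le W/64$.

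The number of accepted offers minus the number of rejected offers is a martingale with increments in $[-1,1]$. With probability $1-O(1/W)$, it ends within $W/4$ of zero and $\mathrm{OPT}=\lfloor2W\rfloor$. Combining this with Markov's inequality, with probability at least $1/2$ the policy hires at least $2W-4\bar R-1$ users and has at least $W$ offers rejected.

Independently choose $n$ users uniformly at random, and set their costs to $1/2$ to obtain $\mathbf c'$ from $\mathbf c$. On the event above, Chebyshev's inequality shows that, with probability at least $1/2$, at least $\rho n/2>4\bar R+1$ of them had rejected an offer. So with probability at least $1/4$, the prices produced on $\mathbf c$ would overspend on $\mathbf c'$.

A self-stopping policy never produces such prices on $\mathbf c'$. Applying group privacy to each pair $(\mathbf c,\mathbf c')$ and averaging gives

$$1/4\le ne^{\epsilon n}\delta\le e^{\epsilon n}\sqrt\delta.$$

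This is impossible for $\delta=0$. Otherwise it yields $\bar R=\Omega(\epsilon^{-1}\ln(1/\delta))$. □

## 5 Related Work

Budgeted posted pricing with unknown costs was studied by Badanidiyuru, Kleinberg and Singer [5] and by Singla and Krause [6]. Han et al. [1] added privacy. Theirs is the closest work to ours and the source of our model. Bandits with knapsacks [7] admit instance-dependent logarithmic regret [8]. Those results are not private, but they use a stronger benchmark that may mix prices.

A known threshold can make bandit regret bounded, as shown by Bubeck, Perchet and Rigollet [9]. Feng, Ma and Zhu [10] obtain constant satisficing regret under knapsack constraints, given an attainable reward target. In our problem the known spending rate plays the role of the threshold. Steering by the remaining budget to get bounded hindsight regret follows Arlotto and Gurvich [11] and Vera, Banerjee and Gurvich [12]. Our self-correcting walk is in the tradition of noisy binary search [13], [14].

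Private estimation on fresh blocks of growing length comes from the private bandit literature, notably Sajed and Sheffet [2]. Azize et al. [3] determine the optimal logarithmic regret of private Bernoulli bandits. Cesari and Colomboni [15] obtain horizon-free private regret with full information. Yang et al. [16] obtain sublinear regret for online allocation under joint and local privacy, where each request is seen before the decision.

Holding a reserve against a noisy count, as in Theorem 3, is a known device [16], [17]. Part 2 of Theorem 4 combines the packing method of Hardt and Talwar [18] with a coupling in the style of Karwa and Vadhan [19], which Azize and Basu [20] brought to bandits.

## 6 Conclusion and Discussions

With i.i.d. costs, a fixed price set and a budget proportional to the number of users, private posted pricing has regret $O(1/\epsilon)$ against the best single price in hindsight. In the setting of Sec. 4, the minimax regret under pure DP is

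$$\Theta\big(\min\{1/\alpha,\sqrt W\}+\epsilon^{-1}\ln\min\{1/\alpha,\epsilon W\}\big).$$

When $m/W$ grows, Theorem 2 contains an extra $\epsilon^{-1}\ln(m/W)$, which we have not shown to be necessary. We have not optimized the constants or run experiments, so we make no claim about empirical performance at small budgets. We also leave open the optimal private regret against policies that mix prices.
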